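# WHEN MUST THE BANDWIDTH SHRINK FOR STRATIFIED VARIABLE LABELING OF TIME-VARYING COEFFICIENT MODELS?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stratified penalized local linear estimator labels each variable of a multi-output regression as time-varying, time-constant, or irrelevant. Its existing theory lets the bandwidth tend to zero, as curve estimation requires. We ask whether labeling requires this too. We first show that, for any symmetric kernel of bounded variation on $[-1,1]$ and any fixed bandwidth $b\le 1/2$, the population local linear level and slope on $[0,1]$ together determine the coefficient function. Either curve alone can fail to do so, and the bound $1/2$ is sharp for polynomial kernels. We then study the adaptive LASSO version of the estimator, for short-range dependent, locally stationary data of fixed dimension. Let $n^{-1/2}\ll b_n\le 1/2$, and let the tuning parameter satisfy $1\ll\tau_n\ll nb_n$. A variable is labeled consistently for all twice continuously differentiable coefficient functions if and only if either its linear projection on the other regressors does not change over time, or $nb_n^7=o(\tau_n)$. In the first case the bandwidth can stay fixed. With suitable tuning, time variation of any given shape is then detected at any amplitude of larger order than $n^{-1/2}$.

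*Key words and phrases:* Convolution equation, fixed bandwidth, local linear estimation, nonstationary time series, time-varying coefficient model, variable selection.

## 1. Introduction

In a regression whose coefficients may drift over time, one wants to know which coefficients drift, which are constant, and which are zero. Wang and Xia (2009) and Hu and Xia (2012) approached such questions by penalizing kernel estimators. Zhang and Wu (2012) and Zhang (2015) gave two-step procedures for nonstationary time series, and Chan, Gao and Palma (2022) penalized the local linear derivative. Zhang, Wang and Shao (2023) pointed out that a zero derivative estimate does not make the coefficient estimate constant. Their stratified penalized local linear (SPLL) estimator places the centered coefficient and its derivative in one penalty group, and obtains all three labels in a single step. Lu et al. (2026) study a spline method with the same three labels.

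To our knowledge, the labeling theory for all of these methods lets the approximation error vanish, through a shrinking bandwidth or a growing basis. Yet a label is a much coarser target than a curve. In Table 1 of Zhang, Wang and Shao (2023), the SPLL estimator recovers all labels in at least 98% of the runs at bandwidth 0.3, where an interior window holds 60% of the sample. This raises the question of whether the bandwidth needs to shrink at all.

Fixed bandwidths are familiar elsewhere. Chaudhuri and Marron (2000) take the smoothed curve itself as the target of inference. Anderson, Hall and Titterington (1994) and Fan and Li (2000) obtain consistent fixed-bandwidth tests from Fourier arguments on the whole space. Labeling meets two further obstacles. First, the fit is computed only on the observation interval, and a truncated convolution can annihilate nonzero functions. Second, the variation of one coefficient can leak into the fit of another.

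We show that the first obstacle disappears for bandwidths up to $1/2$, because the stratum contains both the level and the slope. We also determine exactly when the second obstacle occurs, and how large the leak is. Together these results replace the sufficient bandwidth conditions of Zhang, Wang and Shao (2023) by a necessary and sufficient one, for the version of the estimator that they implement and the range of tuning stated in Theorem 2.

Section 2 treats the noiseless smoother, and Section 3 gives the labeling theory. Section 4 concerns the choice of bandwidth, and Section 5 concludes. All proofs are in the Supplementary Material at the end.

## 2. Smoothing at a Fixed Bandwidth: What Is Lost and What Is Kept

Consider the model

$$y_i=B(t_i)^\top x_i+e_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{2.1}$$

where $y_i\in\mathbb R^d$ and $x_i\in\mathbb R^p$, with $p$ and $d$ fixed. The data form a triangular array. Let $\beta_k$ be the $k$th row of $B$, and let $M(t)$ be the second moment matrix of the regressors at time $t$, which is Lipschitz and positive definite on $[0,1]$. Unless stated otherwise, the kernel $K$ is a symmetric probability density on $[-1,1]$ that has bounded variation and is bounded away from zero near the origin.

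Write $u=(s-t)/b$ and $z(u)=(1,u)^\top$. For $0<b\le1$ and $t\in[0,1]$, define

$$S_b(t)=\frac1b\int_0^1K(u)\,z(u)z(u)^\top\otimes M(s)\,ds,\qquad T_b(t)=\frac1b\int_0^1K(u)\,z(u)\otimes\{M(s)B(s)\}\,ds.$$

The population local linear fit is the $2p\times d$ matrix $\Theta^b=S_b^{-1}T_b$, which is linear in $B$. It stacks a level block $\Theta_0^b$ on a slope block $\Theta_1^b$, and we denote their $k$th rows by $\theta^b_{0,k}$ and $\theta^b_{1,k}$. The blocks solve

$$\int_0^1K(u)u^rM(s)\{B(s)-\Theta_0^b(t)-u\Theta_1^b(t)\}\,ds=0,\qquad r=0,1.\tag{2.2}$$

Neither block can be trusted alone. Call $K$ *polynomial* if it agrees with a polynomial on $[-1,1]$, as the rectangle, Epanechnikov and biweight kernels do.

**Proposition 1.** *Let $K$ be polynomial, $p=d=1$ and $M\equiv1$.*

*(i) Suppose $b<1/2$ and $1/(2b)$ is not an integer. For each $r\in\{0,1\}$, there is an infinite-dimensional space of functions $B\in\mathcal C_c^\infty(0,1)$ with $\Theta_r^b\equiv0$ on $[0,1]$.*

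*(ii) If $1/2<b\le1$, there is such a space on which both blocks vanish.*

Thus, with the Epanechnikov kernel and $b=0.3$, a smooth coefficient can vary by an arbitrarily large amount while its population slope is zero at every time. Another such coefficient has zero population level. The next result shows that no coefficient can hide from both.

**Theorem 1.** *Let $K$ be a real symmetric function of bounded variation that vanishes outside $[-1,1]$ and integrates to one. Let $0<b\le1/2$. If a real function $f\in L^2[0,1]$ satisfies*

$$\int_0^1K\Big(\frac{s-t}{b}\Big)f(s)\,ds=\int_0^1(s-t)K\Big(\frac{s-t}{b}\Big)f(s)\,ds=0\quad\text{for all }t\in[0,1],\tag{2.3}$$

*then $f=0$ almost everywhere.*

Applied to the entries of $MB$, the theorem shows that $B\mapsto\Theta^b$ is one-to-one for every $b\le1/2$. By Proposition 1(ii), this range cannot be enlarged.

The closest relatives of Theorem 1 are the local two-radii theorems of Berenstein and Gay (1986) and Volchkov (1995). There, two averaging operators determine a function on a large enough domain when their Fourier transforms have no common zero. In (2.3), that condition would mean that the transform of $K$ has only simple zeros. For such kernels, including the rectangle and Epanechnikov kernels, Theorem 1 is a result of the same type, and the first step of our proof is a commutation argument from that subject.

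Theorem 1, however, assumes nothing about the zeros. For the quadratic B-spline kernel, for example, the transform changes sign at triple zeros, and on the whole line both convolutions annihilate the same sinusoids. We use the truncated windows at the two ends of $[0,1]$ to remove the sign changes of the transform, and conclude by positivity.

## 3. Stratified Labeling: A Necessary and Sufficient Condition

### 3.1. Methodology

Let $|\cdot|$ be the Euclidean norm of a vector or matrix, and $|\cdot|_{[0,1]}$ the corresponding $L^2[0,1]$ norm. With $u_i(t)=(t_i-t)/b_n$, set

$$\Upsilon_n(\Theta)=\int_0^1\sum_{i=1}^n\big|y_i-\Theta(t)^\top[z\{u_i(t)\}\otimes x_i]\big|^2K\{u_i(t)\}\,dt.$$

Its minimizer $\tilde\Theta$ is the local linear estimator. Writing $\bar\theta_k=\int_0^1\theta_{0,k}(t)\,dt$, the two strata of variable $k$ have norms

$$c_k(\Theta)=|\bar\theta_k|,\qquad v_k(\Theta)=\big(|\theta_{0,k}-\bar\theta_k|_{[0,1]}^2+|\theta_{1,k}|_{[0,1]}^2\big)^{1/2}.$$

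We study the SPLL estimator with the LASSO penalty, the adaptive weights (Zou (2006)) in equation (4.1) of Zhang, Wang and Shao (2023), and one tuning parameter for both strata. Thus $\hat\Theta$ minimizes

$$\Upsilon_n(\Theta)+\tau_n\sum_{k=1}^p\Big\{\frac{c_k(\Theta)}{c_k(\tilde\Theta)}+\frac{v_k(\Theta)}{v_k(\tilde\Theta)}\Big\}\tag{3.1}$$

over square integrable $\Theta$. A zero denominator forces its numerator to be zero, and the ratio is then read as zero. Variable $k$ is labeled time-varying if $v_k(\hat\Theta)>0$, time-constant if $v_k(\hat\Theta)=0<c_k(\hat\Theta)$, and irrelevant otherwise. The effective threshold will turn out to be

$$\gamma_n=\{\tau_n/(nb_n)\}^{1/2}.$$

### 3.2. Theoretical properties

Let $\mathcal F_i=(\dots,\epsilon_{i-1},\epsilon_i)$, where the $\epsilon_i$ are independent and identically distributed. Obtain $\mathcal F_i^\star$ by replacing $\epsilon_0$ with an independent copy. Following Wu (2005), put

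$$\delta_{j,q}(J)=\sup_t\|J(t,\mathcal F_j)-J(t,\mathcal F_j^\star)\|_q,\qquad\Delta_q(J)=\sum_{j\ge0}\delta_{j,q}(J).$$

We assume that there are measurable functions $G$ and $H$ satisfying the following conditions, with $L=GH^\top$.

(C1) Uniformly in $i$, the quantities $\|x_i-G(t_i,\mathcal F_i)\|_2$, $\|e_i-H(t_i,\mathcal F_i)\|_2$ and $|E(x_ie_i^\top)|$ are $O(n^{-1})$.

(C2) $\sup_t\{\|G(t,\mathcal F_0)\|_4+\|H(t,\mathcal F_0)\|_2\}<\infty$ and $\Delta_4(G)+\Delta_2(L)<\infty$.

(C3) $M(t)=E\{G(t,\mathcal F_0)G(t,\mathcal F_0)^\top\}$ is Lipschitz and positive definite on $[0,1]$.

Apart from making the moment bounds explicit, these conditions follow from those of Zhang, Wang and Shao (2023). They allow heteroscedastic errors and lagged responses as regressors.

Let $\iota_k$ be the $k$th unit vector of $\mathbb R^p$, and define

$$w_k(t)=\{\iota_k^\top M(t)^{-1}\iota_k\}^{-1},\qquad\nu_k(t)=w_k(t)M(t)^{-1}\iota_k.$$

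Then $\nu_k(t)^\top G(t,\mathcal F_0)$ is the residual from the linear projection of regressor $k$ on the others, and $w_k(t)$ is its second moment. We call variable $k$ **insulated** if $\nu_k(t)$ does not depend on $t$. No restriction is placed on $w_k$.

All variables are insulated if the regressors are stationary, or if $M(t)$ is a scalar function times a fixed matrix. An intercept is insulated whenever the other regressors are centered. In contrast, the two lags in a zero-mean autoregression of order two are not insulated if the local lag-one autocorrelation changes over time.

**Theorem 2.** *Assume (C1)–(C3), $b_n\le1/2$, $nb_n^2\to\infty$, $\tau_n\to\infty$ and $\tau_n=o(nb_n)$. Fix $k$.*

*(i) Suppose that variable $k$ is insulated, or that $nb_n^7=o(\tau_n)$. Then, for every $B\in\mathcal C^2[0,1]$, variable $k$ is labeled correctly with probability tending to one.*

*(ii) Suppose that neither condition holds. Then, for the same regressors and errors, there is $B\in\mathcal C^\infty[0,1]$ with $\beta_k\equiv0$ for which variable $k$ is labeled time-varying with probability tending to one along a subsequence.*

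*(iii) Let $B$ be Lipschitz, with no assumption of insulation. The probability that some variable is labeled time-varying tends to zero if $B$ is constant, and to one otherwise.*

Theorem 3 of Zhang, Wang and Shao (2023) requires $b_n\to0$. Verifying its hypotheses for (3.1) from the usual rate of $\tilde\Theta$ also leads to $nb_n^5=o(\tau_n)$. Theorem 2 removes both requirements for insulated variables. For every other variable, it improves the exponent from five to seven and shows that no further improvement is possible.

The exponent arises because the leak has exact order $b^3$. For a variable that is not insulated, the proof exhibits $l\ne k$ such that a quadratic $\beta_l$ creates a spurious slope for variable $k$, asymptotically proportional to $b^3[M^{-1}M']_{kl}$. This is a matrix form of the design bias of derivative estimators (Fan and Gijbels (1996)). An upper bound of the same order appears in the analysis of profile least squares by Truquet (2017). The mechanism also resembles the contamination bias of Goldsmith-Pinkham, Hull and Kolesár (2024), and we use the same Frisch–Waugh residualization.

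Both ingredients of the stratum matter in Theorem 2. Lemma 2 below holds for any orthogonal penalty groups. Hence, in the setting of Proposition 1(i), the analogue of (3.1) that penalizes level and slope separately sets the slope of some nonconstant coefficients to zero with probability tending to one. In the setting of Proposition 1(ii), the SPLL estimator itself labels some nonconstant coefficients as irrelevant.

The next result shows what a large bandwidth gains.

**Theorem 3.** *Assume the conditions in the first sentence of Theorem 2, and let variable $k$ be insulated.*

*(i) Let $B=B_n$ be uniformly bounded and uniformly Lipschitz, with $k$th row $\beta+\rho_nf$. Here $\beta$ is constant, $\rho_n\ge0$, and $f$ is a fixed nonconstant Lipschitz function. The probability that variable $k$ is labeled time-varying tends to one if $\rho_n/\gamma_n\to\infty$, and to zero if $\rho_n/\gamma_n\to0$.*

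*(ii) If $B$ is fixed and Lipschitz, $b_n\equiv b$ and $\tau_n=O(n^{1/2})$, then $|\hat\Theta-\Theta^b|_{[0,1]}=O_p(n^{-1/2})$. In particular, a constant $\beta_k$ is estimated at rate $n^{-1/2}$.*

The asymptotic choice $b_n\asymp n^{-1/5}$, $\tau_n=n^{1/5}$ of Zhang, Wang and Shao (2023) gives $\gamma_n\asymp n^{-3/10}$. At that bandwidth, $\gamma_n\gg n^{-2/5}$ for every $\tau_n\to\infty$. The test of Zhang and Wu (2012) has local power at amplitude $n^{-1/2}b_n^{-1/4}$, with $b_n$ polynomially small. With a fixed bandwidth, any $\rho_n\gg n^{-1/2}$ is detected if $\tau_n$ grows slowly enough.

No method can detect $\rho_n=o(n^{-1/2})$ in the Gaussian mean model, since the Kullback–Leibler divergence is $O(n\rho_n^2)$. Root-$n$ sensitivity is known for partial-sum tests of constancy (Nyblom (1989)), and here the penalized smoother attains it without modification. As with those tests, the statement concerns a fixed shape $f$ and is not uniform over shapes.

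## 4. Implementation

Insulation is a property of the regressors alone, and the SPLL estimator can itself be used to check it. Moreover, for an insulated variable, any data-driven choice among nonvanishing bandwidths is valid.

**Corollary 1.** *Assume (C1)–(C3).*

*(i) Let $p\ge2$, and let $b_n$ and $\tau_n$ be as in Theorem 2. Apply (3.1) to the regression of regressor $k$ on the others. With probability tending to one, no variable is labeled time-varying if $k$ is insulated, and some variable is labeled time-varying if it is not.*

*(ii) Let $k$ be insulated, $B$ Lipschitz, $\tau_n\to\infty$, $\tau_n=o(n)$ and $0<b_0<1/2$. With probability tending to one, variable $k$ is labeled correctly for all $b\in[b_0,1/2]$ simultaneously.*

One can therefore label the variables that pass the check in (i) at a fixed bandwidth, and label the rest at a bandwidth with $nb_n^7=o(\tau_n)$. Under the conditions of Theorem 2, this is consistent for every design and every $B\in\mathcal C^2[0,1]$.

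## 5. Conclusion

Zhang, Wang and Shao (2023) joined the level and the slope in one stratum so that a time-constant label would come with a constant estimate. The same construction also prevents any time variation from being smoothed away, at every bandwidth up to half the observation period. Within this range, the only reason to shrink the bandwidth for labeling is a changing linear relation among the regressors.

At a fixed bandwidth, the estimate of a time-varying coefficient targets its smoothed version, so consistent curve estimation still calls for a refit. We have not analyzed other penalty functions, growing dimensions, or the choice of $\tau_n$ by an information criterion.

## Supplementary Material: Technical Proofs

### S1. Proofs for Section 2

**Proof of Proposition 1.** Put $N=\lfloor1/(2b)\rfloor$ and $s_j=1/2-bN+2bj$ for $0\le j\le N$. In both cases, $0<s_0<b$ and $s_N=1-s_0$. Let $\varepsilon=\min(s_0,b-s_0)$, and let $m$ exceed the degree of $uK(u)$. For $\psi_j\in\mathcal C_c^\infty(-\varepsilon,\varepsilon)$, consider

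$$B(s)=\sum_{j=0}^N\psi_j^{(m)}(s-s_j).$$

The summands have disjoint supports in $(0,1)$. Let $P$ be the polynomial that equals $u^rK(u)$ on $[-1,1]$. Integrating by parts $m$ times gives

$$\int_0^1u^rK(u)B(s)\,ds=\sum_{j=0}^N\{(D_+\psi_j)(t+b-s_j)-(D_-\psi_j)(t-b-s_j)\},\tag{S.1}$$

where $D_\pm=\sum_{i<m}(-b)^{-i}P^{(i)}(\pm1)\,\partial^{m-1-i}$. These are nonzero differential operators with constant coefficients. They therefore commute and are injective on $\mathcal C_c^\infty$.

The terms $D_+\psi_0$ and $D_-\psi_N$ vanish for $t\in[0,1]$. When $N=0$, this proves (ii).

When $N\ge1$, the remaining terms are supported within $\varepsilon$ of the points $s_j+b$, $j<N$, and hence in $(b,1-b)$. This holds for both values of $r$. So $T_b$ vanishes outside $(b,1-b)$, and inside that interval $S_b$ is diagonal. It thus suffices to make (S.1) vanish on $[0,1]$ for the chosen $r$.

Take $\psi_j=D_-^jD_+^{N-j}\psi$ with $\psi\in\mathcal C_c^\infty(-\varepsilon,\varepsilon)$. Then $D_+\psi_{j+1}=D_-\psi_j$ and $t+b-s_{j+1}=t-b-s_j$, so the remaining terms cancel in pairs. The map $\psi\mapsto B$ is linear and injective, which proves (i). ∎

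**Proof of Theorem 1.** Extend $f$ by zero. Put $\kappa(x)=K(x/b)$ and $\kappa_1(x)=x\kappa(x)$. In this proof, $\hat g(\omega)=\int g(x)e^{-\mathrm i\omega x}dx$. The function $F=\hat\kappa$ is entire, even, and real on $\mathbb R$, with $F(0)>0$ and $\hat\kappa_1=\mathrm iF'$.

*Step 1: separating the two ends.* By (2.3),

$$\kappa*f=g_-+g_+,\qquad\kappa_1*f=h_-+h_+,$$

where $g_-,h_-$ are supported in $[-b,0]$ and $g_+,h_+$ in $[1,1+b]$. Since convolution is commutative,

$$\kappa_1*g_--\kappa*h_-=\kappa*h_+-\kappa_1*g_+.$$

The left side is supported in $(-\infty,b]$ and the right side in $[1-b,\infty)$. As $b\le1/2$, both sides vanish. Hence $\mathrm iF'\hat g_\pm=F\hat h_\pm$. At a zero of $F$ of order $m$, the derivative $F'$ vanishes to order exactly $m-1$. It follows that $\hat g_-$ and $\hat g_+$ each vanish at every zero of $F$.

*Step 2: orthogonality relations.* Let $\lambda>0$ be a zero of $F$, and let $g$ be $g_-$ or $g_+$. Since $\hat g(\pm\lambda)=0$, the function

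$$g^\lambda(x)=\lambda\int_{-\infty}^x\sin\{\lambda(x-y)\}\,g(y)\,dy$$

is supported in the same interval as $g$, and so is orthogonal to $f$. It solves $g^\lambda+\lambda^{-2}(g^\lambda)''=g$, so its transform is $\hat g(\omega)/(1-\omega^2/\lambda^2)$. Adding the two ends and applying Parseval's identity gives

$$\int_{\mathbb R}|\hat f(\omega)|^2\,\frac{F(\omega)}{1-\omega^2/\lambda^2}\,d\omega=0.\tag{S.2}$$

This also holds for $\lambda=\infty$, because $g_\pm$ are themselves orthogonal to $f$.

*Step 3: a uniform bound.* The function $F$ is bounded on $\mathbb R$, and $|F'(\omega)|\le C/|\omega|$ because $\kappa_1$ has bounded variation. If $|\omega|\notin(\lambda/2,2\lambda)$, then $|1-\omega^2/\lambda^2|\ge3/4$. Otherwise, the mean value theorem gives

$$|F(\omega)|\le2C\,\big||\omega|-\lambda\big|/\lambda\le2C\,|1-\omega^2/\lambda^2|.$$

So the fraction in (S.2) is bounded by a constant $C_0$ that depends on neither $\omega$ nor the zero $\lambda$.

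*Step 4: removing the sign changes.* Let $\lambda_1<\lambda_2<\cdots$ be the positive zeros of $F$ of odd order, with $\lambda_j=\infty$ once they are exhausted. Define

$$Q_N(\omega)=\prod_{j=1}^N\frac{1-\omega^2/\lambda_{2j}^2}{1-\omega^2/\lambda_{2j-1}^2}.$$

We use the classical fact that interlacing zeros and poles give residues of one sign (Levin (1964)). Explicitly, partial fractions in $\omega^2$ give

$$Q_N(\omega)=\alpha_0+\sum_j\frac{\alpha_j}{1-\omega^2/\lambda_{2j-1}^2},\qquad\alpha_j=\Big(1-\frac{\lambda_{2j-1}^2}{\lambda_{2j}^2}\Big)\prod_{i\ne j}\frac{1-\lambda_{2j-1}^2/\lambda_{2i}^2}{1-\lambda_{2j-1}^2/\lambda_{2i-1}^2},$$

where the sum runs over $j\le N$ with $\lambda_{2j-1}<\infty$. In each ratio, the numerator and denominator have the same sign, so $\alpha_j>0$. Also, $\alpha_0=Q_N(\infty)\ge0$, and the coefficients sum to $Q_N(0)=1$.

Thus $FQ_N$ is a convex combination of the fractions in (S.2). Therefore $|FQ_N|\le C_0$ and $\int|\hat f|^2FQ_N=0$.

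On $|\omega|<\lambda_{2N+1}$, the functions $F$ and $Q_N$ change sign at the same points, so $FQ_N\ge0$ there. On $|\omega|<\lambda_1$, we have $F\ge0$ and $Q_N\ge1$. Consequently,

$$\int_{|\omega|<\lambda_1}|\hat f|^2F\,d\omega\le C_0\int_{|\omega|\ge\lambda_{2N+1}}|\hat f|^2\,d\omega.$$

The zeros of $F$ are isolated, so the right side tends to zero as $N\to\infty$. Hence $\hat f$ vanishes on an interval around the origin. Since $\hat f$ is entire, $f=0$. ∎

### S2. Reduction to the population fit

For $0<b\le1$, the range of $u$ in $S_b(t)$ contains $[0,1/2]$ or $[-1/2,0]$. The eigenvalues of $S_b(t)$ therefore lie in an interval $[2a,a'/2]\subset(0,\infty)$ that depends only on $K$ and $M$.

Translation and dilation are continuous in $L^1$, so $\Theta^b(t)$ is continuous in $(b,t)$. For Lipschitz $B$, (2.2) gives $\Theta_0^b=B+O(b)$ and $\Theta_1^b=O(b)$ uniformly in $t$. Setting $\Theta_0^0=B$ and $\Theta_1^0=0$ thus makes $b\mapsto v_k(\Theta^b)$ continuous on $[0,1]$.

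Suppressing the argument of $u_i(t)$, we have $\tilde\Theta=\hat S^{-1}\hat T$, where

$$\hat S(t)=\frac1{nb_n}\sum_iK(u_i)z(u_i)z(u_i)^\top\otimes x_ix_i^\top,\qquad\hat T(t)=\frac1{nb_n}\sum_iK(u_i)z(u_i)\otimes x_iy_i^\top.$$

Let $\mathcal E_n$ be the event that the eigenvalues of $\hat S(t)$ lie in $[a,a']$ for all $t$.

**Lemma 1.** *Assume (C1)–(C3), $b_n\le1$ and $nb_n^2\to\infty$. Let $B=B_n$ be uniformly bounded and uniformly Lipschitz. Then $\mathrm{pr}(\mathcal E_n)\to1$ and $|\tilde\Theta-\Theta^{b_n}|_{[0,1]}=O_p\{(nb_n)^{-1/2}\}$.*

**Proof.** Let $X_i$ be a given entry of $GG^\top$ or $L$, evaluated at $(t_i,\mathcal F_i)$ and centered. Put $\mathcal P_j=E(\cdot\mid\mathcal F_j)-E(\cdot\mid\mathcal F_{j-1})$. By Jensen's inequality, as in Wu (2005), $\|\mathcal P_{i-j}X_i\|_2$ is at most $C\delta_{j,4}(G)$ or $\delta_{j,2}(L)$, respectively. These bounds are summable in $j$.

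We have $X_i=\sum_{j\ge0}\mathcal P_{i-j}X_i$, and for each $j$ the summands are martingale differences in $i$. Orthogonality and Doob's inequality give, for any constants $\ell_i$,

$$\Big\|\sum_i\ell_iX_i\Big\|_2\le C\Big(\sum_i\ell_i^2\Big)^{1/2},\qquad\Big\|\max_{m\le n}\Big|\sum_{i\le m}X_i\Big|\Big\|_2\le Cn^{1/2}.\tag{S.3}$$

Write $x_iy_i^\top=x_ix_i^\top B(t_i)+x_ie_i^\top$. By (C1) and (C2), replacing $x_ix_i^\top$ by $GG^\top$ and $x_ie_i^\top$ by $L-EL$ incurs errors whose absolute values sum to $O_p(1)$. The functions $s\mapsto K(u)u^r$ have total variation bounded uniformly in $t$ and $b$. So replacing the deterministic sums by integrals costs $O\{(nb_n)^{-1}\}$.

Hence, up to a uniform error $O_p\{(nb_n)^{-1}\}$, each entry of $\hat S-S_{b_n}$ and $\hat T-T_{b_n}$ is a finite sum of terms $(nb_n)^{-1}\sum_i\ell_i(t)X_i$. The weights are bounded, have bounded variation in $i$, and are nonzero for $O(nb_n)$ indices.

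The first bound in (S.3) shows that both differences are $O_p\{(nb_n)^{-1/2}\}$ in $L^2[0,1]$. The second bound and summation by parts give

$$\sup_t\{|\hat S(t)-S_{b_n}(t)|+|\hat T(t)-T_{b_n}(t)|\}\le Z_n/(n^{1/2}b_n),\tag{S.4}$$

where $Z_n=O_p(1)$ does not depend on the bandwidth. Thus $\mathrm{pr}(\mathcal E_n)\to1$. The rate follows from the boundedness of $\Theta^{b_n}$ and the identity

$$\tilde\Theta-\Theta^{b_n}=\hat S^{-1}\{(\hat T-T_{b_n})-(\hat S-S_{b_n})\Theta^{b_n}\}.\tag{S.5}$$

∎

The $2p$ stratum norms have the form $|\Pi_g\Theta|_{[0,1]}$, for mutually orthogonal projections $\Pi_g$.

**Lemma 2.** *There is a constant $A$, depending only on $p$, $a$ and $a'$, such that on $\mathcal E_n$, for every $g$,*

$$|\Pi_g\tilde\Theta|_{[0,1]}>A\gamma_n\ \Rightarrow\ \Pi_g\hat\Theta\ne0,\qquad|\Pi_g\tilde\Theta|_{[0,1]}<\gamma_n/A\ \Rightarrow\ \Pi_g\hat\Theta=0.$$

**Proof.** After division by $nb_n$, and up to an additive constant, (3.1) equals

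$$\langle\Theta-\tilde\Theta,\hat S(\Theta-\tilde\Theta)\rangle+\gamma_n^2\sum_g|\Pi_g\Theta|_{[0,1]}/|\Pi_g\tilde\Theta|_{[0,1]}.$$

On $\mathcal E_n$, this is continuous and strongly convex on the closed subspace of feasible $\Theta$, so it has a unique minimizer. Its value at $\tilde\Theta$ is at most $2p\gamma_n^2$. Hence $|\hat\Theta-\tilde\Theta|_{[0,1]}\le A_1\gamma_n$ with $A_1=(2p/a)^{1/2}$, which gives the first implication.

If $\Pi_g\hat\Theta\ne0$, differentiating at $\hat\Theta$ in the direction $\Pi_g\hat\Theta$ gives

$$\gamma_n^2\,\frac{|\Pi_g\hat\Theta|_{[0,1]}}{|\Pi_g\tilde\Theta|_{[0,1]}}=-2\langle\Pi_g\hat\Theta,\hat S(\hat\Theta-\tilde\Theta)\rangle\le2a'A_1\gamma_n|\Pi_g\hat\Theta|_{[0,1]}.$$

So $|\Pi_g\tilde\Theta|_{[0,1]}\ge\gamma_n/(2a'A_1)$. Take $A=\max(A_1,2a'A_1)$. ∎

When $\tau_n\to\infty$, the error in Lemma 1 is $o_p(\gamma_n)$. The two lemmas then give the following rule.

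**(R)** A stratum is set to zero with probability tending to one if its norm at $\Theta^{b_n}$ is $o(\gamma_n)$. It is retained with probability tending to one if that norm is eventually at least $2A\gamma_n$.

### S3. Leakage between coefficients

**Lemma 3.** *Let $0<b\le1/2$.*

*(i) Let $k$ be insulated and $B$ Lipschitz. Then $(\theta^b_{0,k},\theta^b_{1,k})$ is a linear function of $\beta_k$ alone. It equals $(\beta_k,0)$ if $\beta_k$ is constant, and $v_k(\Theta^b)>0$ otherwise.*

*(ii) If $k$ is not insulated, there is $B\in\mathcal C^\infty[0,1]$ with $\beta_k\equiv0$ and $v_k(\Theta^b)>0$.*

**Proof.** (i) Multiply (2.2) by the constant vector $\nu_k^\top$. Since $\nu_k^\top M(s)=w_k(s)\iota_k^\top$,

$$\int_0^1K(u)u^rw_k(s)\{\beta_k(s)-\theta^b_{0,k}(t)-u\theta^b_{1,k}(t)\}\,ds=0,\qquad r=0,1.$$

As $w_k>0$, these equations have a unique solution, which gives the first two claims. If $v_k(\Theta^b)=0$, then $\theta^b_{0,k}\equiv\bar\theta_k$ and $\theta^b_{1,k}\equiv0$ by continuity. Each coordinate of $w_k(\beta_k-\bar\theta_k)$ then satisfies (2.3), and Theorem 1 gives $\beta_k\equiv\bar\theta_k$.

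(ii) We may take $d=1$, since the other columns of $B$ can be set to zero. Suppose that no such $B$ exists. Consider $B=\phi\,\iota_l$, where $l\ne k$ and $\phi$ is smooth with support in $(0,1/2)$ or in $(1/2,1)$. The window at $t=1$ or at $t=0$ misses this support, so $\Theta^b$ vanishes at that endpoint. Since $v_k(\Theta^b)=0$, it follows that $\theta^b_{0,k}\equiv\theta^b_{1,k}\equiv0$.

Fix $t\in(0,1)$. Write row $rp+k$ of $S_b(t)^{-1}$ as $(\xi_r^\top,\zeta_r^\top)$ with $\xi_r,\zeta_r\in\mathbb R^p$, and put $q_r(u)=\xi_r+u\zeta_r$. The functions $q_0$ and $q_1$ are linearly independent, and

$$0=b\,\theta^b_{r,k}(t)=\int_0^1K(u)\,q_r(u)^\top M(s)\iota_l\,\phi(s)\,ds$$

for all such $\phi$ and $l$. By continuity, $M(t+bu)q_r(u)$ is a multiple of $\iota_k$ for all $u$ near zero. The $k$th entry of $\nu_k$ is one, so every $q$ in the span of $q_0$ and $q_1$ satisfies

$$q(u)=\{\iota_k^\top q(u)\}\,\nu_k(t+bu)\quad\text{for $u$ near zero.}$$

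The map $q\mapsto\iota_k^\top q$ is therefore injective on this two-dimensional span, and hence onto the scalar affine functions. Taking the preimages of $1$ and $u$ shows that both $\nu_k(t+bu)$ and $u\,\nu_k(t+bu)$ are affine near $u=0$. So $\nu_k$ is constant near $t$. Since $t$ was arbitrary, $k$ is insulated, a contradiction. ∎

**Lemma 4.** *Let $b\to0$.*

*(i) If $B\in\mathcal C^2[0,1]$ and $\beta_k$ is constant, then $|\theta^b_{0,k}-\beta_k|+|\theta^b_{1,k}|=O(b^3)$ uniformly in $t$.*

*(ii) If $k$ is not insulated, there is a polynomial $B$ with $\beta_k\equiv0$ and $\liminf b^{-3}v_k(\Theta^b)>0$.*

**Proof.** (i) Let $R(s)=B(s)-B(t)-(s-t)B'(t)$. On the window, $R=O(b^2)$, and its $k$th row is zero. The fit reproduces affine functions, so

$$\Theta^b(t)-\begin{pmatrix}B(t)\\ bB'(t)\end{pmatrix}=S_b(t)^{-1}\frac1b\int_0^1K(u)\,z(u)\otimes\{M(s)R(s)\}\,ds.\tag{S.6}$$

Replace $M(s)$ by $M(t)$, both in the integral and in $S_b(t)$. This changes the right side by $O(b^3)$ and turns it into

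$$\frac1b\int_0^1K(u)\{\Gamma^{-1}z(u)\}\otimes R(s)\,ds,\qquad\Gamma=\frac1b\int_0^1K(u)z(u)z(u)^\top ds.$$

Rows $k$ and $p+k$ of this matrix are zero.

(ii) Again take $d=1$. The matrix $M$ is differentiable almost everywhere, and $(M^{-1}\iota_k)'=-M^{-1}(M^{-1}M')^\top\iota_k$. Suppose that $[M^{-1}M']_{kl}=0$ almost everywhere for all $l\ne k$. Then this derivative is a scalar multiple of $M^{-1}\iota_k$, so $\nu_k'=0$ almost everywhere. Since $\nu_k$ is Lipschitz, $k$ would be insulated. Hence, for some $l\ne k$, the entry $[M^{-1}M']_{kl}$ is nonzero on a set of positive measure.

Take $B(s)=s^2\iota_l$, so that $R(s)=b^2u^2\iota_l$. Let $\mu_j=\int u^jK(u)\,du$ and $t\in(b,1-b)$. Subtracting the constant $b^2\mu_2\iota_l$ from $R$ changes only row $l$ of (S.6). Moreover, $\int K(u)(u^2-\mu_2)z(u)\,du=0$. So $\theta^b_{1,k}(t)$ is row $p+k$ of

$$b^2S_b(t)^{-1}\int K(u)(u^2-\mu_2)\,z(u)\otimes[\{M(t+bu)-M(t)\}\iota_l]\,du.$$

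Since $S_b(t)\to\mathrm{diag}(1,\mu_2)\otimes M(t)$, at each interior point of differentiability we obtain

$$b^{-3}\theta^b_{1,k}(t)\to\frac{\mu_4-\mu_2^2}{\mu_2}\,[M(t)^{-1}M'(t)]_{kl}.$$

As $K$ is a density, $\mu_4>\mu_2^2$. Fatou's lemma completes the proof. ∎

### S4. Proofs for Sections 3 and 4

**Proof of Theorem 2.** We have $\gamma_n\to0$, and $nb_n^7=o(\tau_n)$ is equivalent to $b_n^3=o(\gamma_n)$. For (i) and (iii), it suffices to argue along subsequences on which $b_n\to b\in[0,1/2]$.

(i) Suppose that $\beta_k$ is constant. Lemma 3(i) or Lemma 4(i) gives $v_k(\Theta^{b_n})=o(\gamma_n)$ and $c_k(\Theta^{b_n})=|\beta_k|+o(\gamma_n)$. By (R), the label is correct whether or not $\beta_k$ is zero.

Suppose that $\beta_k$ is not constant. Then $v_k(\Theta^{b_n})\to v_k(\Theta^b)$. If $b=0$, this limit is positive by the definition of $\Theta^0$. If $b>0$, then $b_n^3=o(\gamma_n)$ fails, so $k$ is insulated and the limit is positive by Lemma 3(i). By (R), the label is time-varying.

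(ii) Choose a subsequence on which $b_n^3/\gamma_n$ is bounded away from zero and $b_n\to b$. Use Lemma 3(ii) and continuity in the bandwidth if $b>0$, and Lemma 4(ii) if $b=0$. In either case, there is a smooth $B$ with $\beta_k\equiv0$ and $\liminf v_k(\Theta^{b_n})/\gamma_n>0$ along the subsequence. The fit is linear in $B$, and $A$ does not depend on $B$. After multiplying $B$ by a large constant, this lower limit exceeds $2A$, and (R) applies.

(iii) If $B$ is constant, then $v_k(\Theta^{b_n})=0$ for all $k$. Conversely, suppose that $v_k(\Theta^b)=0$ for all $k$. Then $\Theta_1^b\equiv0$ and $\Theta_0^b\equiv B_0$ for a constant matrix $B_0$. If $b=0$, this says that $B\equiv B_0$. If $b>0$, then by (2.2) each entry of $M(B-B_0)$ satisfies (2.3), and Theorem 1 again gives $B\equiv B_0$. So a nonconstant $B$ has $v_k(\Theta^b)>0$ for some $k$. Both claims follow from (R). ∎

**Proof of Theorem 3.** (i) By Lemma 3(i), $v_k(\Theta^{b_n})=\rho_nV(b_n)$, where $V(b)$ is the value of $v_k(\Theta^b)$ when $\beta_k=f$. The function $V$ is continuous and positive on $[0,1/2]$, so it is bounded away from zero and infinity. Now apply (R).

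(ii) Strata with $\Pi_g\Theta^b=0$ contribute no penalty at $\Theta^b$. For the other strata, Lemma 1 shows that $|\Pi_g\tilde\Theta|_{[0,1]}$ is bounded away from zero with probability tending to one. Comparing the criterion at $\hat\Theta$ and at $\Theta^b$ therefore gives

$$a|\hat\Theta-\tilde\Theta|^2_{[0,1]}\le a'|\Theta^b-\tilde\Theta|_{[0,1]}^2+O_p(\gamma_n^2)\,|\hat\Theta-\Theta^b|_{[0,1]}.$$

By Lemma 1 and the triangle inequality, $|\hat\Theta-\Theta^b|_{[0,1]}=O_p(n^{-1/2}+\gamma_n^2)=O_p(n^{-1/2})$. The last claim follows from Lemma 3(i). ∎

**Proof of Corollary 1.** (i) The auxiliary regression has the form (2.1), with error $\nu_k(t_i)^\top x_i$. Its coefficient function consists of the entries of $-\nu_k$ other than the $k$th. This function is Lipschitz, and it is constant exactly when $k$ is insulated.

Take $H=\nu_k^\top G$. The corresponding $L$ has mean zero and satisfies $\Delta_2(L)\le C\Delta_4(G)$. So (C1)–(C3) hold for this regression, and Theorem 2(iii) applies.

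(ii) By (S.4), with probability tending to one, $\mathcal E_n$ holds for all $b\in[b_0,1/2]$ at once. By (S.4) and (S.5), $|\tilde\Theta-\Theta^b|_{[0,1]}=O_p(n^{-1/2})$ uniformly on this range, where also $\gamma_n\asymp(\tau_n/n)^{1/2}$.

If $\beta_k$ is constant, Lemma 3(i) gives $v_k(\Theta^b)=0$ and $c_k(\Theta^b)=|\beta_k|$ for every such $b$. Otherwise, $v_k(\Theta^b)$ is continuous and positive, and hence bounded away from zero on the range. Lemma 2 is deterministic, so it gives the correct label at all these bandwidths simultaneously. ∎
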